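# Verifying Distribution Properties over a Quantum Channel: An Exponential Separation and a Tight Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier holds a few classical samples from an unknown distribution over a domain of size $N$, and an untrusted prover claims that the distribution has some property. How much shorter can their conversation be if they may exchange qubits?

We show that it can be exponentially shorter. For any constant distance parameter below $1/2$, the claim that a distribution over pairs of vertices is supported on a bipartite graph can be verified with $O(1)$ samples and $O(\log N)$ qubits. Every statistically sound classical proof, with secret coins and any number of rounds, needs $\Omega(N^{1/8})$ samples or $\Omega(N^{1/4})$ bits.

We then consider the tasks for which Herman (2026) proved classical communication lower bounds: verifying entropy, distance from uniform, and support size under a minimum-probability promise, all at constant accuracy. With $s$ samples, where $\sqrt N\le s\le N/\log^7N$, and $r\ge2$ messages, their quantum communication complexity is $\sqrt{N/s}+N/(sr)$, up to polylogarithmic factors in samples and communication. The upper bound holds for every label-invariant property.

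## 1 Introduction

Consider a client that can afford only a few samples from an unknown distribution, and a server that has studied the distribution at length and reports that it has some property. The client does not trust the report. How long must they talk before the client is convinced? Does the answer change if the messages are quantum, although the data is not?

Chiesa and Gur [CG18] introduced interactive proofs for this setting. Herman and Rothblum [HR22, HR23] showed that $\widetilde O(\sqrt N)$ samples and bits suffice for *label-invariant* properties, those unchanged by permuting the domain $[N]$.

Recently, Herman [Her26] proved the first communication lower bounds that apply to secret-coin proofs. They concern entropy, support size and distance from uniform, on inputs with collision probability $\|D\|_2^2=\Theta(1/K)$. A verifier with $o(\min\{K,N/\sqrt K\})$ samples must exchange $\Omega(N/K)$ bits, and a two-message protocol nearly matches this. Additional rounds do not help, and neither does cryptography if the honest prover is efficient.

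In this work we ask how far a quantum channel can go below the classical limits. The samples stay classical, so a quantum computer working alone does not save a single sample. Any gain must come from the conversation.

### 1.1 Our Results

**The model.** The verifier draws at most $s$ independent classical samples from $D$. It exchanges $r$ messages, of lengths fixed in advance, with a prover that may know $D$ but does not see these samples. Write $\delta_{\mathtt{TV}}$ for total variation distance. A $(\delta_c,\delta_f)$-proof for a property $\mathcal P$ satisfies:

- **Completeness.** If $\delta_{\mathtt{TV}}(D,\mathcal P)\le\delta_c$, some prover makes the verifier accept with probability at least $2/3$.
- **Soundness.** If $\delta_{\mathtt{TV}}(D,\mathcal P)\ge\delta_f$, every prover, however powerful, is rejected with probability at least $2/3$.

In a *classical* proof the messages are bits. In a *quantum* proof they are qubits and both parties are quantum. We do not restrict running time. The notation $\widetilde O,\widetilde\Omega$ hides factors polynomial in $\log N$ and $1/(\delta_f-\delta_c)$.

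Our main result concerns distributions over $[n]\times[n]$, whose elements we call edges. Let $\mathtt{BIP}$ be the property that the support is a bipartite graph.

**Theorem 1.1 (Exponential separation).** *Let $N=n^2$, and fix constants $0\le\delta_c<\delta_f<1/2$.*

1. *Every classical $(\delta_c,\delta_f)$-proof for $\mathtt{BIP}$ in which the verifier draws $s$ samples and the prover sends $c$ bits satisfies $c+s^2=\Omega(N^{1/4})$. This holds even for $\delta_c=0$, with secret coins, any number of rounds, and arbitrarily long verifier messages.*
2. *If $\delta_c<\delta_f^2$, then $\mathtt{BIP}$ has a quantum $(\delta_c,\delta_f)$-proof with $O(1)$ samples, $O(1)$ messages and $O(\log N)$ qubits.*

**Beyond two-party reductions.** The lower bounds of [Her26] let Alice simulate the verifier and Bob simulate an honest prover. Such a reduction cannot prove a bound above $O(s\log N)$, since Alice can send Bob her whole sample. Item 1 gives $\Omega(N^{1/4})$ bits already for constant $s$, so it needs a different method.

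Statistical soundness matters here: with collision-resistant hashing, a classical prover could commit to a coloring and open only the sampled vertices. We do not know whether the exponent $1/4$ is optimal. Sending the coloring costs $\sqrt N$ bits.

**Entropy, support size and distance from uniform.** Consider the following tasks, with logarithms in base 2.

- **(U)** For constants $0<\delta_c<\delta_f<2/3$, accept if $\delta_{\mathtt{TV}}(D,U_{[N]})\le\delta_c$ and reject if this distance is at least $\delta_f$.
- **(E)** Accept if $H(D)\ge\log N-1/2$ and reject if $H(D)\le\log N-1$.
- **(S)** Given that nonzero probabilities are at least $1/(2N)$, accept if the support has size at least $3N/4$ and reject if it has size at most $N/2$.

**Theorem 1.2 (Quantum communication lower bound).** *Let $\sqrt N\le s\le K\le N/\log^7N$. Every $r$-message quantum proof for (U), (E) or (S) with $s$ verifier samples communicates*
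$$\widetilde\Omega\left(\sqrt{N/K}+\frac{N}{Kr}\right)$$
*qubits. This holds even with shared entanglement and under the promise $\|D\|_2^2\le1/K$. Classical proofs need $\widetilde\Omega(N/K)$ bits in the same range.*

**Theorem 1.3 (Matching protocol).** *Let $\sqrt N\le s\le K\le N$, $r\ge2$ and $\delta_c<\delta_f$. Every label-invariant property has a quantum $(\delta_c,\delta_f)$-proof with at most $r$ messages, $\widetilde O(s)$ verifier samples, $\widetilde O(N)$ honest-prover samples, and*
$$\widetilde O\left(\sqrt{N/K}+\frac{N}{Kr}\right)$$
*qubits. For $K=s$ no assumption on $D$ is needed. For $K>s$, completeness assumes $\|D\|_2^2\le1/K$. The same holds for tolerant verification of identity to an explicit distribution.*

**Comparison to [Her26].** With $\widetilde O(\sqrt N)$ samples, the worst-case cost of these tasks falls from $\widetilde\Theta(\sqrt N)$ bits to $\widetilde\Theta(N^{1/4})$ qubits, and no further. Rounds also become a resource. Two messages are optimal classically, whereas the quantum optimum requires $\widetilde\Omega(N^{1/4})$ of them.

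The sample condition in [Her26] forces $s=o(N^{2/3})$, while Theorem 1.2 reaches nearly linear $s$. On the other hand, our lower bound loses logarithmic factors, and our protocol has a worse polynomial dependence on $1/(\delta_f-\delta_c)$.

**More related works.** Wood [Woo26] separates quantum from classical interactive proofs of proximity exponentially. There the verifier queries its input in superposition, and the separating property can be tested with no prover. Jeronimo et al. [JMSW24] obtain separations for support size using coherent copies of the input. Belovs et al. [BCL+21] obtain a quadratic quantum saving for closeness testing between two honest parties. We know of no earlier exponential separation for interactive proofs in which the verifier's only access to the input is classical samples. The sources of our techniques are credited in Section 2.

## 2 Technical Overview

### 2.1 Bipartiteness

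The quantum verifier sends a superposition of the two endpoints of a sampled edge and asks the prover to apply their colors as phases. Any prover strategy then assigns a vector to each vertex, and Goemans–Williamson rounding [GW95] turns good vectors into a good coloring. This test adapts Wehner's simulation of XOR games by a single quantum prover [Weh06], which builds on [KdW04].

The main work is the classical lower bound. The NO instance is a random graph with $O(n)$ edges. A prover that knew the verifier's sample could cheat by choosing a random coloring consistent with it and then acting honestly. We approximate this strategy without knowing the sample, using a *signed* combination of honest strategies whose coefficients sum over small matchings in the graph. We then show that the negative part can be discarded at no cost per round.

The coefficients are a form of pseudo-calibration [BHK+16], which was applied to linear programs in [BR20]. The error estimate follows the Fourier analysis of Boolean Hidden Matching [GKK+07]. The separation parallels the gap between linear and semidefinite relaxations of Max-Cut [KMR17], but does not use that result.

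### 2.2 The Tradeoff

As in [Her26], the lower bound hides collisions of light elements among collisions of heavy ones. Beyond $N^{2/3}$ samples, the total number of collisions would reveal the answer. We therefore also perturb the heavy elements, so that the first $O(\log N)$ moments agree, in the spirit of [WY16]. A zero-communication reduction then generates the instance from a single instance of disjointness.

For the upper bound, it is natural to try distributed Grover search [BCW98]. However, a cheating prover need not answer queries according to any fixed function. We avoid this problem by letting the *prover* search while the verifier serves as the oracle.

We design a test that is sound even if the prover sees the verifier's entire list, and in which the honest prover needs to find only polylogarithmically many entries. The test merges the consistency and collision checks of [HR23, Her26] into one quadratic score.

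## 3 Preliminaries

Write $a_+=\max\{a,0\}$. If we draw $\mathrm{Poi}(s)$ samples from $D$, the counts of the labels $x$ are independent $\mathrm{Poi}(sD(x))$ variables. Conversely, ordering such a multiset at random gives independent samples from $D$, conditional on its size.

Distributions over $[N]$ at distance $\delta$ have entropies within $\delta\log N+h_2(\delta)$, where $h_2$ is binary entropy [Aud07]. The Markov brothers' inequality states that a polynomial $f$ of degree at most $d$ satisfies $\max_{[0,1]}|f'|\le2d^2\max_{[0,1]}|f|$.

**Claim 3.1.** *Let $(g_\tau)$ be at most $2^c$ polynomials of degree at most $h$ on the Boolean cube, with $\|g_\tau\|_2\le1$. For every $q\ge2$, $\ \mathbb E\max_\tau|g_\tau|\le2^{c/q}(q-1)^{h/2}$.*

*Proof.* The left side is at most $(\sum_\tau\|g_\tau\|_q^q)^{1/q}$. Hypercontractivity gives $\|g_\tau\|_q\le(q-1)^{h/2}$ [O'D14, Theorem 9.21]. □

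In *unique disjointness*, $\mathtt{UDisj}_\ell$, Alice and Bob hold $A,B\subseteq[\ell]$ with $|A\cap B|\le1$ and must decide whether $A\cap B$ is empty.

**Theorem 3.2 ([Raz92, Raz03, BGK+18]).** *Solving $\mathtt{UDisj}_\ell$ with error $0.4$ takes $\Omega(\ell)$ bits with shared randomness. With $r$ quantum messages and shared entanglement, it takes at least $(\sqrt\ell+\ell/r)/\mathrm{polylog}(\ell)$ qubits.*

The quantum bounds are published for unrestricted disjointness, as $\Omega(\sqrt\ell)$ and $\Omega(\ell/(r\log^8r))$. They transfer by the usual isolation argument [VV86]. For each $0\le i\le\lceil\log\ell\rceil$, create $O(1)$ instances by keeping each coordinate with probability $2^{-i}$. Run the amplified promise protocol on all of them in parallel. Disjoint inputs stay disjoint, and intersecting inputs yield a uniquely intersecting instance with high constant probability.

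## 4 An Exponential Separation for Bipartiteness

Note that $\delta_{\mathtt{TV}}(D,\mathtt{BIP})$ is the minimum, over two-colorings of $[n]$, of the mass of monochromatic edges.

### 4.1 The Classical Lower Bound

We may assume that $s\ge1$ and, by ignoring one vertex, that $n$ is even.

**The instances.** Identify the vertices with pairs $(i,a)\in[n/2]\times\{\pm1\}$, and call $i$ the *index* of the vertex. A string $x\in\{\pm1\}^{n/2}$ gives $(i,a)$ the color $ax_i$. For an edge $e=((i,a),(j,b))$, call $-ab$ its *sign* and put
$$\chi_e(x)=-ab\,x_ix_j,\qquad D_x(e)=\frac{1+\chi_e(x)}{n^2}.$$
Then $D_x$ is uniform on the bichromatic edges, so $D_x\in\mathtt{BIP}$. Expectations over $x$ are uniform, and $x^A=\prod_{i\in A}x_i$.

Let $G=(e_1,\dots,e_m)$ consist of $m=Cn$ independent uniform edges, where $C=\lceil(1/2-\delta_f)^{-2}\rceil$. Let $D_G$ output $e_t$ for a uniform position $t\in[m]$. Under any coloring, a uniform edge is monochromatic with probability at least $1/2$. By Hoeffding's inequality and a union bound, $D_G$ is $\delta_f$-far from $\mathtt{BIP}$ except with probability $2^ne^{-2n}$.

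**Signed strategies.** A *flow* is a real function $\pi$ on partial transcripts such that:

- $\pi(\emptyset)=1$;
- $\pi(\tau a)=\pi(\tau)$ for every message $a$, if the verifier speaks after $\tau$;
- $\sum_a\pi(\tau a)=\pi(\tau)$, if the prover speaks after $\tau$.

Nonnegative flows are exactly the prover strategies: $\pi(\tau)$ is the product of the conditional probabilities of the prover's messages in $\tau$.

Once the verifier's sample and coins are fixed, they determine a set $\mathcal T$ of at most $2^c$ possible complete transcripts, and a rejecting subset $\mathcal R\subseteq\mathcal T$. A strategy $\pi$ has $\sum_{\tau\in\mathcal T}\pi(\tau)=1$ and is rejected with probability $\sum_{\tau\in\mathcal R}\pi(\tau)$.

**Claim 4.1.** *For every flow $\widetilde\pi$ there is a strategy $\pi^*$ with $\pi^*\le\widetilde\pi_+$ everywhere.*

*Proof.* Define $\pi^*$ from the root down. Verifier moves preserve the inequality. At a prover move,
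$$\sum_a\widetilde\pi(\tau a)_+\ge\widetilde\pi(\tau)_+\ge\pi^*(\tau),$$
so $\pi^*(\tau)$ can be divided among the children within the required bounds. □

**The cheating prover.** Let $\pi_x$ be the honest strategy for $D_x$. Call $T\subseteq[m]$ a *matching* if the $2|T|$ indices of the edges $(e_t)_{t\in T}$ are distinct. Define
$$\mu_G(x)=\sum_{\substack{T\text{ a matching}\\|T|\le2s}}\ \prod_{t\in T}\chi_{e_t}(x),\qquad\widetilde\pi_G=\mathbb E_x[\mu_G(x)\,\pi_x].$$
Every nonempty matching contributes a nonconstant monomial, so $\mathbb E_x\mu_G=1$. Hence $\widetilde\pi_G$ is a flow. The cheating prover plays the strategy $\pi_G^*$ given by Claim 4.1.

For a sample $z=(z_1,\dots,z_s)$, we compare this flow with
$$\pi_z=\mathbb E_x[\mu_z(x)\,\pi_x],\qquad\mu_z(x)=\prod_{j=1}^s(1+\chi_{z_j}(x))\ge0.$$

**Lemma 4.2.** *Fix the verifier's coins, its $s$ sampled positions, and the edges $z$ at these positions. Assume the positions are distinct and form a matching. Let $\varrho=4e\sqrt{8C/n}\,(c+6s^2)$. Then, over the remaining edges of $G$,*
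$$\mathbb E\sum_{\tau\in\mathcal T}|\widetilde\pi_G(\tau)-\pi_z(\tau)|\le\sum_{k=1}^{2s}\varrho^k.$$

*Proof.* Put $f_\tau(x)=\pi_x(\tau)$ for $\tau\in\mathcal T$. These functions are nonnegative, sum to $1$, and do not depend on the remaining edges. For a set $A$ of $2k$ indices, define
$$\psi_A(x)=x^A\sum_{W}\prod_{e\in W}\chi_e(x),$$
where $W$ ranges over the sets of at most $2s-k$ sampled edges that avoid $A$.

Split each matching in $\mu_G$ into its sampled part and its unsampled part $T'$. The terms with $T'=\emptyset$ sum to $\mu_z$. Therefore
$$\mu_G-\mu_z=\sum_{k=1}^{2s}\ \sum_{|T'|=k}\varepsilon_{T'}\,\psi_{A(T')}.$$
Here $T'$ ranges over matchings of unsampled positions, $A(T')$ is its set of indices, and $\varepsilon_{T'}$ is the product of its signs.

*Averaging over the graph.* Fix $k$. Conditional on all indices, the variables $\varepsilon_{T'}$ are orthonormal. A given set of $k$ unsampled positions is a matching with index set $A$ with probability $(2k)!/(n/2)^{2k}$. Also,
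$$\binom mk\frac{(2k)!}{(n/2)^{2k}}\le\left(\frac{8Ck}{n}\right)^k.$$
By Cauchy–Schwarz, the terms of size $k$ contribute at most $(8Ck/n)^{k/2}B_k$ to the expectation in the lemma, where
$$B_k=\sum_{\tau\in\mathcal T}\Big(\sum_{|A|=2k}\mathbb E_x[\psi_Af_\tau]^2\Big)^{1/2}.$$

*Bounding $B_k$.* Let $I$ be the set of $2s$ sampled indices. Write $A=A_1\cup A_2$, with $A_1\subseteq I$ and $A_2\cap I=\emptyset$. For fixed $k$ and $A_1$ we have $\psi_A=\phi\cdot x^{A_2}$, where $\phi$ depends only on the coordinates in $I$ and not on $A_2$.

We claim that $\mathbb E|\phi|\le2^k$. If $k\le s$, the size restriction on $W$ is void. Then $|\phi|$ is a product of factors $1+\chi_e$ on disjoint coordinates, and has mean $1$. If $k>s$, then $|\phi|\le2^s\le2^k$.

For each $\tau$, duality gives a polynomial $g_\tau$ in the coordinates outside $I$, of degree at most $2k-|A_1|$ and with $\|g_\tau\|_2\le1$, such that
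$$\Big(\sum_{A_2}\mathbb E_x[\phi\,x^{A_2}f_\tau]^2\Big)^{1/2}=\mathbb E_x[\phi\,g_\tau f_\tau].$$
Set $Y=\sqrt{1+(c+4s^2)/k}$. Since the $f_\tau$ are nonnegative and sum to $1$, and $\phi$ is independent of the $g_\tau$,
$$\sum_\tau\mathbb E[\phi\,g_\tau f_\tau]\le\mathbb E|\phi|\cdot\mathbb E\max_\tau|g_\tau|\le4^k\,Y^{2k-|A_1|}.$$
The last step is Claim 3.1 with $q=2+c/k$.

Sum over $A_1$ by the triangle inequality. As $Y\ge2s/k$, we get
$$B_k\le4^kY^{2k}(1+1/Y)^{2s}\le(4eY^2)^k.$$
Finally, $\sqrt k\,Y^2\le k+c+4s^2\le c+6s^2$. Thus $(8Ck/n)^{k/2}B_k\le\varrho^k$. □

*Proof of Theorem 1.1, item 1.* Suppose $c+s^2\le\kappa\sqrt n$, where the constant $\kappa$ is small enough that $\varrho\le1/11$. Run the verifier on $D_G$ against $\pi_G^*$, for random $G$.

The hypothesis of Lemma 4.2 fails with probability $O(s^2/n)=o(1)$. When it holds, we use
$$\pi^*_G\le\pi_z+|\widetilde\pi_G-\pi_z|.$$
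By the lemma, the second term contributes at most $1/10$ to the rejection probability.

For the first term, $z$ is a uniform $s$-tuple of edges once the positions are distinct, and $\mu_z(x)$ is the density of $D_x^{\otimes s}$ at $z$. Averaging over uniform $z$ and the coins gives
$$\mathbb E\sum_{\tau\in\mathcal R}\pi_z(\tau)=\mathbb E_x\Pr[\text{the verifier rejects }\pi_x\text{ on }D_x]\le1/3.$$
Restricting to matchings only decreases this nonnegative expectation.

The rejection probability is therefore at most $1/3+1/10+o(1)$. Soundness makes it at least $2/3-o(1)$, a contradiction. □

### 4.2 The Quantum Protocol

> **Protocol 4.3: One round of the bipartiteness test**
>
> 1. **V:** Draw $(u,v)\sim D$, prepare $(|0\rangle|u\rangle+|1\rangle|v\rangle)/\sqrt2$, and send the second register.
> 2. **P:** For an optimal coloring $\mathrm{col}:[n]\to\{\pm1\}$, apply $|w\rangle\mapsto\mathrm{col}(w)|w\rangle$ and return the register.
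> 3. **V:** Measure the projector onto $(|0\rangle|u\rangle-|1\rangle|v\rangle)/\sqrt2$. The round passes if this outcome occurs.

*Proof of Theorem 1.1, item 2.* Let $\delta=\delta_{\mathtt{TV}}(D,\mathtt{BIP})$. The honest prover fails exactly on monochromatic edges, hence with probability $\delta$.

An arbitrary prover applies an isometry $W$ from the message register to that register and a private one. Put $w_u=(\langle u|\otimes I)W|u\rangle$, so that $\|w_u\|\le1$. On the edge $(u,v)$ it passes with probability $\|w_u-w_v\|^2/4$.

View the $w_u$ as real vectors, and extend them to unit vectors using mutually orthogonal new coordinates. This decreases no distance. Write the resulting angle between $w_u$ and $w_v$ as $\pi(1-\beta_{uv})$. The failure probability on $(u,v)$ is then at least $\sin^2(\pi\beta_{uv}/2)\ge\beta_{uv}^2$.

Coloring the vertices by a random hyperplane makes $(u,v)$ monochromatic with probability $\beta_{uv}$. Hence $\mathbb E_D\beta_{uv}\ge\delta$, and by convexity every prover fails with probability at least $\delta^2$.

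This bound holds in each sequential repetition, conditional on the past outcomes. Repeat $O((\delta_f^2-\delta_c)^{-2})$ times, and accept if the fraction of failures is below $(\delta_c+\delta_f^2)/2$. □

## 5 Proof of the Quantum Communication Lower Bound

### 5.1 Generating Correlated Pairs from Disjointness

Write $\mathbf 1_y$ for a point mass. For a signed measure $E$, write $E=E^+-E^-$ for its positive and negative parts, and $|E|=E^++E^-$.

**Lemma 5.1.** *Let $\mathcal Y$ be a finite set with a distinguished element $\star$, and let $\mu$ be a distribution on $\mathbb Z_{\ge0}\times\mathcal Y$. For each $y\ne\star$, let $E_y$ be a signed measure on $\mathbb Z_{\ge0}$ of total mass zero. Suppose that, pointwise,*
$$\ell E_y^-\le\mu(\cdot,y)\quad(y\ne\star),\qquad\ell\sum_{y\ne\star}|E_y|\le\mu(\cdot,\star).\tag{1}$$
*Given an instance $(A,B)$ of $\mathtt{UDisj}_\ell$ and shared randomness, Alice and Bob can generate without communication any number of independent pairs with law*
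$$\mu+|A\cap B|\sum_{y\ne\star}E_y\otimes(\mathbf 1_y-\mathbf 1_\star).$$
*Alice holds the first coordinate of each pair and Bob the second.*

*Proof.* Using separate blocks of new elements, pad $A$ and $B$ to subsets of $[3\ell]$ of size exactly $\ell$. Let $g=|A\cap B|$, and let $m_y$ be the common mass of $E_y^+$ and $E_y^-$. By (1), the measure
$$\mu_0=\mu-\ell\sum_{y\ne\star}\big(E_y^-\otimes\mathbf 1_y+|E_y|\otimes\mathbf 1_\star\big)$$
is nonnegative. Its mass is $1-3\ell\sum_ym_y$. With this probability, the players publicly draw a pair from the normalized $\mu_0$.

With probability $3\ell m_y$, they instead publicly choose $y$ and a uniform $i\in[3\ell]$. Alice draws from $E_y^+/m_y$ if $i\in A$, and from $E_y^-/m_y$ otherwise. Bob outputs $y$ if $i\in B$, and $\star$ otherwise.

The numbers of indices in both sets, only $A$, only $B$, and neither are $g$, $\ell-g$, $\ell-g$ and $\ell+g$. This branch therefore contributes
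$$\ell\big(E_y^-\otimes\mathbf 1_y+|E_y|\otimes\mathbf 1_\star\big)+g\,E_y\otimes(\mathbf 1_y-\mathbf 1_\star).$$
Adding the branches proves the lemma. □

### 5.2 The Hard Instances

We describe each label by its *rate*, the mean of its Poisson count. Set
$$\lambda=\frac{2K}N,\qquad d=\lceil2\log N\rceil,\qquad\alpha=\frac1{\log^2N},\qquad\ell=\left\lfloor\frac{\alpha}{40d^4\lambda}\right\rfloor=\Theta\!\left(\frac N{K\log^6N}\right).$$
Let $u$ equal $3\lambda$ with probability $1/3$ and $0$ otherwise. It has mean $\lambda$ and variance $2\lambda^2$. Let $\Gamma=\{i/(2d^2):0\le i\le2d^2\}$.

**Claim 5.2.** *There is a signed measure $\omega$ on $\Gamma$ such that $\sum_t\omega(t)f(t)=\mathbb Ef(u)-f(\lambda)$ for all polynomials $f$ of degree at most $d$. Its parts $\omega^+$ and $\omega^-$ have the same mass $w$, and $0<w\le4d^4\lambda^2$.*

*Proof.* Every point of $[0,1]$ is within $1/(4d^2)$ of $\Gamma$. The Markov brothers' inequality thus gives $\max_{[0,1]}|f|\le2\max_\Gamma|f|$. By Taylor's theorem and two more applications of that inequality,
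$$|\mathbb Ef(u)-f(\lambda)|\le\lambda^2\max_{[0,1]}|f''|\le8d^4\lambda^2\max_\Gamma|f|.$$
Hahn–Banach extends this functional to all functions on $\Gamma$, giving $\omega$ with $\|\omega\|_1\le8d^4\lambda^2$. Taking $f=1$ shows that the two masses agree. Taking $f(t)=t^2$ shows that they are positive. □

Each label independently receives a *type*, with probability proportional to the weight below, and two rates.

| Type | Weight | YES rate $p$ | NO rate $q$ |
|---|---|---|---|
| light | $1$ | $\lambda$ | a fresh copy of $u$ |
| $t\in\Gamma$ | $\ell\,\omega^+(t)$ | $t$ | a draw from $\omega^-/w$ with probability $1/\ell$, otherwise $t$ |
| $\star$ | $\alpha\lambda$ | $1$ | $1$ |

The total weight is $Z=1+\ell w+\alpha\lambda$, and $\ell w\le\alpha\lambda$. Let $\mu$ be the joint law of a $\mathrm{Poi}(p)$ count and the type. Define $\nu$ in the same way from $q$.

**Claim 5.3.** *From an instance of $\mathtt{UDisj}_\ell$, Alice and Bob can generate $N$ count–type pairs without communication. Their law is $\mu^{\otimes N}$ for disjoint inputs, and is within $O(1/N)$ of $\nu^{\otimes N}$ otherwise.*

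*Proof.* Let $\Pi_t$ be the law $\mathrm{Poi}(t)$, and extend this notation linearly to random rates and signed measures. Put $E_y=\nu(\cdot,y)-\mu(\cdot,y)$. This vanishes for $y=\star$, and
$$ZE_{\rm light}=\Pi_u-\Pi_\lambda,\qquad ZE_t=\omega^+(t)\big(\Pi_{\omega^-}/w-\Pi_t\big).$$
We check (1) for each type.

*Type $t$.* The condition follows from $ZE_t^-\le\omega^+(t)\Pi_t$.

*Light type.* Jensen's inequality gives
$$\Pi_u(j)\ge e^{-3\lambda}\,\mathbb E[u^j]/j!\ge(1-3\lambda)\Pi_\lambda(j).$$
Hence $\ell ZE^-_{\rm light}\le3\ell\lambda\,\Pi_\lambda\le\Pi_\lambda$.

*Type $\star$.* The ratio $\Pi_t(j)/\Pi_1(j)=e^{1-t}t^j$ is at most $e$ on $[0,1]$. Its second derivative is $e^{1-t}(t^j-2jt^{j-1}+j(j-1)t^{j-2})$, which has absolute value at most $6e$ on $[0,1/2]$. Applying Taylor's theorem to the light term gives
$$\ell Z\sum_{y\ne\star}|E_y|\le\ell\,(6e\lambda^2+2ew)\,\Pi_1\le40\ell d^4\lambda^2\,\Pi_1\le\alpha\lambda\,\Pi_1.$$

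So Lemma 5.1 applies. For intersecting inputs, its law differs from $\nu$ only by $\sum_yE_y\otimes\mathbf 1_\star$, and
$$Z\sum_yE_y=\Pi_u-\Pi_\lambda-\Pi_\omega.$$
Expand $\Pi_t=\sum_{k\ge0}\frac{t^k}{k!}(\mathbf 1_1-\mathbf 1_0)^{*k}$, where the $k$th convolution power has $\ell_1$ norm $2^k$. By Claim 5.2, all terms with $k\le d$ cancel. The remainder has norm at most $(2+2w)\sum_{k>d}2^k/k!=O(N^{-2})$. Summing over the $N$ labels proves the claim. □

Let $D_p$ and $D_q$ be the normalizations of the two vectors of rates.

**Claim 5.4.** *With probability $1-o(1)$, both vectors of rates sum to $(2+o(1))K$, and both distributions have collision probability at most $1/K$. Moreover, $D_p$ is a YES instance and $D_q$ is a NO instance of each of (U), (E) and (S).*

*Proof.* Draw a copy $u_x$ of $u$ for every label $x$, and use it as $q_x$ when $x$ is light. A label is not light with probability at most $2\alpha\lambda$, and all rates lie in $[0,1]$. Thus $\sum_x|p_x-\lambda|$ and $\sum_x|q_x-u_x|$ have expectation at most $4\alpha K$. With probability $1-o(1)$, both are at most $K/\log^{3/2}N$, and the number of nonzero $u_x$ is $N/3\pm N^{2/3}$.

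On this event the sums are as stated. The distribution $D_p$ is within $o(1/\log N)$ of uniform. The distribution $D_q$ is within $o(1/\log N)$ of the uniform distribution on some $(1/3+o(1))N$ labels. This settles (U), and (E) follows by continuity of entropy.

Every nonzero rate lies in $[\lambda,1]$. So every nonzero probability lies between $(1-o(1))/N$ and $1/K$. This gives the collision bound and the promise of (S). Together with the distance bounds, it gives support sizes $(1-o(1))N$ and $(1/3+o(1))N$. □

*Proof of Theorem 1.2.* Alice and Bob run Claim 5.3. Alice orders her multiset of labels at random and gives the first $s$ to the verifier. By Claim 5.4 and Poisson concentration, she has at least $K\ge s$ of them with probability $1-o(1)$. Bob computes $D_p$ from his types and plays its honest prover, or a fixed strategy if $D_p$ is not a YES instance.

Under $\mu^{\otimes N}$, conditional on the types, this is an honest execution on $D_p$. Under $\nu^{\otimes N}$, conditional on the types and rates, it is an execution on $D_q$ against a fixed prover strategy.

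The verdict therefore solves $\mathtt{UDisj}_\ell$ with error $1/3+o(1)$, using the same messages as the proof system. Apply Theorem 3.2. □

## 6 A Low Communication Quantum Protocol for Label-Invariant Properties

For a distribution $P$, define its *excess* above $t$ as $\mathrm{ex}_P(t)=\sum_x(P(x)-t)_+$. We first verify one such value, and then reduce Theorem 1.3 to that task.

### 6.1 Verifying the Excess

**Proposition 6.1.** *Let $P$ be a distribution on $[n]$, and let $0<\xi<1/10$, $0\le t\le1/(\xi n)$, $s\ge\sqrt n$, $B\ge1$ and $r\ge2$. There is a protocol with at most $r$ messages in which the verifier rejects or outputs a number, such that:*

- ***Completeness.** If $\min\{n/s,\,n\|P\|_2^2\}\le B$, the honest prover is rejected with probability $O(\xi)$.*
- ***Soundness.** For every $P$ and every prover, with probability $1-O(\xi)$ the verifier rejects or outputs $\mathrm{ex}_P(t)\pm O(\xi)$.*

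*Up to factors $\mathrm{poly}(\log(nB),1/\xi)$, it uses $s$ verifier samples, $n$ honest-prover samples, and $\sqrt B+B/r$ qubits.*

Set $z_x=nP(x)$, $\theta=nt\le1/\xi$, $T=\lceil\xi^{-12}\rceil$, $J=\lceil T\xi^{-3}\rceil$ and $\bar s=Ts$. If $\bar s>\xi^3n$, the verifier can learn $P$ to distance $\xi$ by itself within its budget. So assume $\bar s\le\xi^3n$.

A *tag* is a multiple of $\xi^4$ in $[\xi,\xi^{-2}]$. For a tag $y$, define the parabola
$$\psi_y(z)=\min\{y,\theta\}\left(1-\frac{(z/y-1)^2}{\xi^2}\right)=a_0(y)+a_1(y)z+a_2(y)z^2.$$
Each coefficient has absolute value at most $\xi^{-3}$. Since $\psi_y(z)\le0$ unless $z\ge(1-\xi)y$,
$$\psi_y(z)\le\frac{\min\{z,\theta\}}{1-\xi}\qquad\text{for all }z\ge0.\tag{2}$$

> **Protocol 6.2: Verified excess**
>
> 1. **The list.** V draws $\mathrm{Poi}(\bar s)$ samples, with counts $X_x$. Independently for each label with $X_x=j\le2$, it lists the label with probability $\frac Tn\,j!\,(n/\bar s)^j$. The list $\Lambda$ is sorted, and the counts stay secret. V rejects if the sample size would exceed $\bar s/\xi$ or the list is longer than $m=\lceil TB/\xi\rceil$. Otherwise it pads the list to length $m$.
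> 2. **The search.** P queries the list. For each query, V applies $|i,b\rangle\mapsto|i,b\oplus\Lambda_i\rangle$ to the register it receives and returns it.
> 3. **Upper estimate.** P names at most $J$ distinct listed labels $x$, with tags $y_x$. V measures this answer and rejects if it is malformed. It computes $S=\frac1T\sum_xa_{X_x}(y_x)$ over the named labels and sets $g^+=1-S$.
> 4. **Lower estimate.** In parallel, V sends $T$ fresh labels, each drawn from $P$ or $U_{[n]}$ according to a secret fair coin. P selects some of them. A selected draw scores $2$ if it came from $P$ and $-2\theta$ otherwise. Let $g^-$ be the total score divided by $T$.
> 5. **Output.** V rejects if $g^+>g^-+C_0\xi$, for a large constant $C_0$. Otherwise it outputs $g^+$.

Step 4 is the standard distinguishing game, also used to verify farness in [GHR25, CPS+25].

*Proof of Proposition 6.1.* The three listing probabilities are $T/n$, $T/\bar s$ and $2Tn/\bar s^2$, all at most $1$. We analyze Step 1 without its two caps, which only add rejections. Independently across labels,
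$$\Pr[x\text{ is listed and }X_x=j]=\frac Tn\,e^{-\bar sP(x)}z_x^j\qquad(j=0,1,2).\tag{3}$$
Put $F=\frac1n\sum_x\min\{z_x,\theta\}=1-\mathrm{ex}_P(t)$.

**Soundness.** During the search, the verifier's actions depend only on $\Lambda$. Hence, given $\Lambda$, any quantum prover's answer is independent of the counts. By (3), given $\Lambda$, the listed counts are independent with $\Pr[X_x=j]=z_x^j/(1+z_x+z_x^2)$.

Condition on $\Lambda$ and the answer. The variance of $S$ is at most $J\xi^{-6}/T^2=O(\xi^3)$. By (2), its mean is at most $M/(1-\xi)$, where
$$M=\frac1T\sum_{x\in\Lambda}\frac{\min\{z_x,\theta\}}{1+z_x+z_x^2}.$$
The variable $M$ does not depend on the prover. It is a sum of independent terms in $[0,1/T]$, with $\mathbb EM\le F\le1$ by (3), so its variance is at most $1/T$. Two applications of Chebyshev's inequality give $g^+\ge\mathrm{ex}_P(t)-O(\xi)$, except with probability $O(\xi)$.

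In Step 4, each draw equals $x$ with probability $(z_x+1)/(2n)$. Selecting it has conditional mean score $2(z_x-\theta)/(z_x+1)$. So the conditional mean of $g^-$ is at most the average of $T$ independent variables $2(z_x-\theta)_+/(z_x+1)\in[0,2]$, each with expectation $\mathrm{ex}_P(t)$. The conditional variance of $g^-$ is $O(\xi^{-2}/T)$. Hence $g^-\le\mathrm{ex}_P(t)+O(\xi)$, except with probability $O(\xi)$. With Step 5, this proves soundness.

**Completeness.** From $O(n\xi^{-6}\log(n/\xi))$ samples, the prover obtains multiples $y_x$ of $\xi^4$ with $|y_x-z_x|\le\xi^3\max\{1,z_x\}$ for all $x$, except with probability $\xi$. It *marks* the labels with $y_x\in[\xi,\xi^{-2}]$, and names every marked label on the list with its tag $y_x$.

A marked label has $z_x\le2\xi^{-2}$ and $|z_x/y_x-1|\le\xi^2$. Therefore
$$e^{-\bar sP(x)}\psi_{y_x}(z_x)\ge(1-O(\xi))\min\{z_x,\theta\}.$$
An unmarked label has $z_x\le2\xi$ or $z_x\ge\xi^{-2}/2$. There are at most $2\xi^2n$ of the second kind, so unmarked labels contribute at most $4\xi$ to $F$.

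By (3), the score has mean at least $F-O(\xi)$. The expected number of marked listed labels is at most $4T\xi^{-2}$. So this number exceeds $J$ with probability $O(\xi)$, and the score has variance $O(\xi^4)$. It follows that $g^+\le\mathrm{ex}_P(t)+O(\xi)$ with probability $1-O(\xi)$.

The expected length of the list is at most
$$2T+Tn\sum_xP(x)^2e^{-\bar sP(x)}\le T\big(2+\min\{n/s,\,n\|P\|_2^2\}\big)\le3TB.$$
Thus each cap in Step 1 is exceeded with probability $O(\xi)$.

In Step 4 the prover selects the labels with $y_x>\theta$. Its expected score falls short of $\mathrm{ex}_P(t)$ by at most $\frac1n\sum_x|y_x-z_x|\le2\xi^3$. By Chebyshev's inequality, Step 5 passes with probability $1-O(\xi)$.

**Communication.** It remains to find the at most $J$ marked entries. If $r$ is below a suitable constant, the verifier sends the whole list, giving a two-message protocol.

Otherwise, choose an integer $R=\Theta(\min\{r,\sqrt m\})$ and split the list into $\lceil m/R^2\rceil$ padded blocks of size $R^2$. Consider a block containing a marked entry. Grover search with a uniformly random number of iterations below $R$ finds one with probability at least $1/4$ [BBHT98, Lemma 2]. By symmetry, the entry found is uniform among the marked entries of the block.

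So $O(J\log(J/\xi))$ parallel searches per block find all marked entries, except with probability $\xi$. This takes $O(R)$ messages, which is at most $r$ for a suitable choice of $R$. The number of queries is $O(J\log(J/\xi)(m/R+R))$, each on $O(\log(nm))$ qubits. Finally, $m/R+R=O(m/r+\sqrt m)$. □

### 6.2 From the Excess to Label-Invariant Properties

Let $L_P(k)$ be the total mass of the $k$ heaviest labels of $P$. Then
$$L_P(k)=\min_{t\ge0}\big(kt+\mathrm{ex}_P(t)\big),\tag{4}$$
and the minimum is attained at the $k$th largest probability, which is at most $1/k$.

Put $\sigma=\delta_f-\delta_c$ and $\beta=\sigma/8$. Define $k_0=0$ and $k_{j+1}=\min\{N,\,k_j+1+\lfloor\beta k_j\rfloor\}$. The set $\mathcal K$ of positive values $k_j$ has size $O(\sigma^{-1}\log N)$. The next claim is Birgé's decomposition [Bir87].

**Claim 6.3.** *If $|L_D(k)-L_Q(k)|\le\gamma$ for all $k\in\mathcal K$, the sorted probability vectors of $D$ and $Q$ are within $4\beta+2\gamma|\mathcal K|$ in $\ell_1$.*

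*Proof.* Sort $D$ in decreasing order and average it over each interval $(k_j,k_{j+1}]$. An interval that is not a singleton has length at most $2\beta k_j$. With $D_{N+1}=0$, the change in $\ell_1$ is at most
$$2\beta\sum_jk_j(D_{k_j+1}-D_{k_{j+1}})\le2\beta\sum_ii\,(D_i-D_{i+1})=2\beta.$$
Do the same for $Q$. The two masses of each interval differ by at most $2\gamma$. □

**Claim 6.4.** *Let $h:[N]\to[n]$ be pairwise independent, with $n\ge k/\eta^3$, and let $P=h(D)$. With probability at least $1-2\eta$,*
$$L_D(k)\le L_P(k)\le L_D(k)+2\eta\qquad\text{and}\qquad n\|P\|_2^2\le\frac{1+n\|D\|_2^2}{\eta}.$$

*Proof.* Merging labels cannot decrease the mass of the heaviest $k$. For the other direction, let $t$ attain (4) for $D$, and put $D'=\min\{D,t\}$. The mass removed is $\mathrm{ex}_D(t)$, so (4) at $t+\eta/k$ gives
$$L_P(k)\le L_D(k)+\eta+\mathrm{ex}_{h(D')}(t+\eta/k).$$
The last term is at most the $D'$-mass of those $x$ whose cell receives more than $\eta/k$ mass from other labels. Its expectation is at most $k/(n\eta)\le\eta^2$. Also $\mathbb E\|P\|_2^2\le\|D\|_2^2+1/n$. Apply Markov's inequality to both quantities. □

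*Proof of Theorem 1.3.* Let $\eta$ be a sufficiently small constant multiple of $\sigma/|\mathcal K|$, with $1/\eta$ an integer.

For each $k\in\mathcal K$, the verifier sends a pairwise independent hash function $h_k$ whose range size is a power of two in $[k/\eta^3,2k/\eta^3)$. For every $t\in\{0,\eta/k,\dots,1/k\}$, the parties run Proposition 6.1 on $h_k(D)$. They use $\xi=\eta^4$, sample parameter $2s/\eta^2$, and $B=3N/(K\eta^4)$.

The completeness condition of the proposition holds through its first term if $K=s$, and through Claim 6.4 if $\|D\|_2^2\le1/K$. All runs take place in parallel with independent samples. Each remains sound, because a prover that knows $D$ can simulate the others. The total resources are as stated.

For each $k$, the verifier substitutes the outputs into (4) and minimizes over the grid, obtaining $\widehat L_k$. Restricting to the grid costs at most $\eta$. By a union bound, with probability at least $0.9$, either some run rejects or
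$$|\widehat L_k-L_D(k)|\le4\eta\qquad\text{for all }k\in\mathcal K.$$
With the honest prover, with probability at least $0.9$ no run rejects.

The verifier accepts if no run rejects and some $Q$ with $\delta_{\mathtt{TV}}(Q,\mathcal P)\le\delta_c$ satisfies $|\widehat L_k-L_Q(k)|\le4\eta$ on $\mathcal K$. For completeness, take $Q=D$. For soundness, Claim 6.3 with $\gamma=8\eta$ shows that $D$ is at distance less than $\sigma$ from a relabeling of $Q$. Label invariance then gives $\delta_{\mathtt{TV}}(D,\mathcal P)<\delta_f$.

For identity to an explicit distribution $Q$, we split labels as in [Gol16]. Let $t=\sigma/(10N)$, and divide each label $x$ evenly into $m_x=\lfloor Q(x)/t\rfloor+1$ copies. This turns $D$ into a distribution $P$ on at most $1/t+N$ labels, with $\|P\|_2\le\|D\|_2$. Moreover,
$$\mathrm{ex}_P(t)=\sum_x(D(x)-m_xt)_+=\delta_{\mathtt{TV}}(D,Q)\pm\sigma/10.$$
One run of Proposition 6.1 suffices, with $\xi$ a small multiple of $\sigma$, sample parameter $O(s/\sigma)$ and $B=O(N/(K\sigma))$. □

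The YES sets of (U), (E) and (S) are label-invariant. Their NO sets lie at distance $\Omega(1)$, $\Omega(1/\log N)$ and at least $1/8$ from them, respectively. So Theorem 1.3 matches Theorem 1.2 for all three tasks.

## References

[Aud07] K. Audenaert. A sharp continuity estimate for the von Neumann entropy. *J. Phys. A*, 2007.

[BBHT98] M. Boyer, G. Brassard, P. Høyer, and A. Tapp. Tight bounds on quantum searching. *Fortschritte der Physik*, 1998.

[BCL+21] A. Belovs, A. Castellanos, F. Le Gall, G. Malod, and A. Sherstov. Quantum communication complexity of distribution testing. *Quantum Inf. Comput.*, 2021.

[BCW98] H. Buhrman, R. Cleve, and A. Wigderson. Quantum vs. classical communication and computation. *STOC*, 1998.

[BGK+18] M. Braverman, A. Garg, Y. K. Ko, J. Mao, and D. Touchette. Near-optimal bounds on the bounded-round quantum communication complexity of disjointness. *SIAM J. Comput.*, 2018. arXiv:1505.03110, Theorem A.

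[BHK+16] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *FOCS*, 2016.

[Bir87] L. Birgé. On the risk of histograms for estimating decreasing densities. *Ann. Statist.*, 1987.

[BR20] J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. *SODA*, 2020.

[CG18] A. Chiesa and T. Gur. Proofs of proximity for distribution testing. *ITCS*, 2018.

[CPS+25] C. Canonne, S. Polgar, A. V. Singh, A. Thyagarajan, and J. Q. Yang. Verification of statistical properties: redefining the possible. ECCC TR25-199, 2025.

[GHR25] O. Goldreich, T. Herman, and G. Rothblum. Interactive proof systems for FARNESS. ECCC TR25-201, 2025.

[GKK+07] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

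[Gol16] O. Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. ECCC, 2016.

[GW95] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

[Her26] T. Herman. The communication complexity of verifying distribution properties. ECCC TR26-321, 2026.

[HR22] T. Herman and G. Rothblum. Verifying the unseen: interactive proofs for label-invariant distribution properties. *STOC*, 2022.

[HR23] T. Herman and G. Rothblum. Doubly-efficient interactive proofs for distribution properties. *FOCS*, 2023.

[JMSW24] F. G. Jeronimo, N. Magrafta, J. Slote, and P. Wu. Coherence in property testing: quantum-classical collapses and separations. arXiv:2411.15148, 2024.

[KdW04] I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *J. Comput. Syst. Sci.*, 2004.

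[KMR17] P. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*, 2017.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Raz92] A. Razborov. On the distributional complexity of disjointness. *Theor. Comput. Sci.*, 1992.

[Raz03] A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003. arXiv:quant-ph/0204025, Corollary 2.2 and Remark 1.

[VV86] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.

[Weh06] S. Wehner. Entanglement in interactive proof systems with binary answers. *STACS*, 2006.

[Woo26] K. Wood. Quantum interactive proofs of proximity. arXiv:2611.08858, 2026.

[WY16] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
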